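# Lower bounds for randomized Quasi-Monte Carlo methods in mixed-integer two-stage stochastic programs with normal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a two-stage program with $d$-dimensional normal recourse costs and one binary recourse variable. Let the covariance eigenvalues be $l^{-2\alpha}$, $\alpha>\frac12$, and let $n$ scenarios be generated by the inverse normal transformation and principal component analysis. Then the effective dimension is bounded and Monte Carlo approximates the optimal value with error $O(n^{-1/2})$, both uniformly in $d$. In contrast, every randomly shifted lattice rule and every scrambled digital net in base 2 has error at least $\exp(-(\alpha+3)\sqrt{\log n})$ if $n$ is large and $d\ge\exp\sqrt{\log n}$. Suitable rank-1 lattice rules achieve $O(\exp(-c\sqrt{\log n}))$ uniformly in $d$, so the bound is sharp up to the constant in the exponent. For the version of the program with a convex feasible set, all randomly shifted lattice rules converge more slowly than Monte Carlo even in each fixed dimension $d\ge13$.

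## Introduction

- For mixed-integer two-stage integrands with low effective dimension $d_S(\varepsilon)$, Leövey and Römisch bound the error of randomly shifted lattice rules by
$$C(\delta)n^{-1+\delta}+O(\sqrt\varepsilon)\tag{1}$$
(Leövey-Römisch 18, 21). With normal data and principal component analysis (PCA), they observe rates near $n^{-1}$ for optimal values, both for lattice rules and for scrambled Sobol' points. We ask how fast the remainder in (1) can be made to decay, and what rate optimal values can have uniformly in $d$.

- We give an example satisfying their assumptions (B1)–(B7) for which the best dimension-independent rate of these randomized Quasi-Monte Carlo (RQMC) methods is
$$\exp\big(-\Theta(\sqrt{\log n})\big).$$
This is slower than every power of $n$, while Monte Carlo (MC) keeps the rate $n^{-1/2}$. The integrand is Lipschitz continuous and has a single kink.

- Earlier results point in the opposite direction. In fixed dimension, the variance of scrambled nets is at most a constant times that of MC (Owen 98), and it has a better rate for many discontinuous integrands (He-Wang 15). Scrambled nets give consistent optimal values (Melnikov-Milz 24). Lipschitz ridge functions of normal vectors have bounded mean dimension (Hoyt-Owen 20).

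- The closest lower bound we know concerns the uniform distribution. Lattice points lie on few hyperplanes (Marsaglia 68), so their discrepancy for convex sets is at least of order $n^{-1/d}$ (Pillichshammer-Sonnleitner 20). We also start from a short dual vector. The normal transformation bends the hyperplanes, and we estimate how much of their effect survives.

- For the upper bound we pass to characteristic functions and separate small from large total variance, as in Gopalan-Kane-Meka 15. The point sets constructed there and in Kothari-Meka 15 are not lattices. We treat large total variance within a lattice by van der Corput differencing and a volume growth estimate on a subtorus.

## Mixed-integer two-stage stochastic programs

The model of Leövey-Römisch 18 is
$$v=\min\{\mathbb E f_x(\xi):x\in X\},\qquad f_x(\xi)=\langle c,x\rangle+\Phi(q(\xi),h(\xi)-Vx).$$
Here $X$ is closed, $q$ and $h$ are affine, and $\Phi(u,t)$ is the infimum of $\langle u,y\rangle$ over mixed-integer vectors $y$ with $Wy\le t$.

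**Assumptions:**

- (B1) $W$ is rational.
- (B2), (B3) The second stage is always feasible, and its linear relaxation is always dual feasible.
- (B4) Only finitely many integer decisions occur.
- (B5), (B6) The integration variables are independent, with $C^1$ densities and finite fourth moments.
- (B7) For each $x\in X$, no facet of the polyhedral pieces of the integrand is parallel to a coordinate axis.

Throughout, $\xi\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $u_1,\dots,u_d$. We write $\xi=Az$ with $AA^\top=\Sigma$ and $z$ standard normal. Conditions (B5)–(B7) refer to $z$. The PCA factorization is $A=(\sqrt{\lambda_1}u_1\cdots\sqrt{\lambda_d}u_d)$.

**Example:** A trader buys a call option on a portfolio, pays at least its fair price, and decides in the second stage whether to exercise it. The payoffs are
$$p_{a,\tau}(\xi)=(\langle a,\xi\rangle-\tau)^+,\qquad (a,\tau)\in\mathcal O=\{(a,\tau)\in\mathbb R^d\times\mathbb R:\|a\|\le1,\ |\tau|\le1\},$$
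with the Euclidean norm. The available options form a nonempty compact *menu* $\mathcal M\subseteq\mathcal O$ with *mesh*
$$\mu=\max_{(a,\tau)\in\mathcal O}\ \min_{(a',\tau')\in\mathcal M}\big(\|a-a'\|+|\tau-\tau'|\big).$$
The first-stage cost is the premium $x_0$, and
$$X=\{(x_0,a,\tau):(a,\tau)\in\mathcal M,\ \mathbb Ep_{a,\tau}(\xi)\le x_0\le2\}.$$
This set is compact, and it is convex if $\mathcal M=\mathcal O$.

Put $a_0=\tau$. The second stage minimizes
$$y_0-\sum_{l=1}^d\xi_ly_l+\langle u_1,\xi\rangle y_{d+1}$$
subject to
$$y_{d+1}=2,\qquad y_*\in\mathbb Z,\qquad |y_l|\le y_*,\qquad |y_l-a_l|\le1-y_*\quad(l=0,\dots,d).$$
Either $y_*=0$ and $y_l=0$ for all $l\le d$, or $y_*=1$ and $y_l=a_l$ for all $l\le d$. Hence
$$f_x(\xi)=x_0+2\ell(\xi)-p_{a,\tau}(\xi),\qquad \ell(\xi)=\langle u_1,\xi\rangle,\qquad v=0.$$
The binary variable allows the first-stage decision to turn the kink.

**Proposition 1:** The example satisfies (B1)–(B6). For every factorization $A$ there are finite menus of arbitrarily small mesh for which it also satisfies (B7).

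*Proof.* The entries of $W$ are $0,\pm1$. Both integer decisions are always feasible, and there are no others. The system $Wy\le0$ has only the zero solution, so Farkas' lemma shows that every cost vector is dual feasible. Conditions (B5) and (B6) hold for $z$.

For $a\neq0$ the pieces are two half-spaces with normal $A^\top a$. Thus (B7) requires that no component of $A^\top a$ vanish, which excludes only $d$ hyperplanes from $\mathcal O$. ∎

For scenarios $\xi^1,\dots,\xi^n$ put
$$e_n(f)=\frac1n\sum_{j=1}^nf(\xi^j)-\mathbb Ef(\xi),\qquad S_n=\max_{(a,\tau)\in\mathcal M}e_n(p_{a,\tau}).$$
The scenario program has optimal value $v_n=2e_n(\ell)-S_n$. If each $\xi^j$ is distributed like $\xi$, then
$$\mathrm{RMSE}:=\big(\mathbb E|v_n-v|^2\big)^{1/2}\ \ge\ v-\mathbb Ev_n=\mathbb ES_n\ \ge0.\tag{2}$$
We prove lower bounds for the bias $v-\mathbb Ev_n$ and upper bounds for the RMSE.

## Randomized QMC methods

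Let $\phi$ and $\rho$ be the standard normal distribution function and density, and let $\mathbb T=\mathbb R/\mathbb Z$. Points $\eta^j\in[0,1)^d$ give scenarios $\xi^j=A\phi^{-1}(\eta^j)$, with $\phi^{-1}$ applied componentwise. We consider two types of rules.

**(L) Randomly shifted lattice rules.** Here $\eta^j=\{t^j+\Delta\}$ with $\Delta$ uniform on $[0,1)^d$. The $t^j$ run through a finite subgroup of $\mathbb T^d$, each element occurring equally often. Rank-1 rules have $t^j=(j-1)\mathbf g/n$ with $\mathbf g\in\mathbb Z^d$.

**(D) Randomized digital nets in base 2.** The generating matrices are arbitrary. The randomization makes each point uniform and, in each coordinate, adds the same random bit to the first digit of all points. This includes Sobol' points with nested scrambling, affine scrambling or a digital shift.

We call $\chi:[0,1)^d\to\mathbb C$ a *resonance* of a rule if $|\chi|=1$ almost everywhere, $\int\chi=0$, and $\chi(\eta^1)=\dots=\chi(\eta^n)$ almost surely. For $\mathbf h\in\mathbb Z^d\setminus\{0\}$ define
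$$\chi_{\mathbf h}(\eta)=\begin{cases}\exp\big(2\pi i\sum_lh_l(\eta_l-\frac12)\big)&\text{for type (L)},\\ \prod_{l:\,h_l\ne0}\operatorname{sign}(\eta_l-\frac12)&\text{for type (D)}.\end{cases}$$
The next lemma is the classical pigeonhole bound for dual lattices and dual codes.

**Lemma 1:**

(a) Let $s\le d$ and $\binom sk>n$. Every rule of type (L) or (D) has a resonance $\chi_{\mathbf h}$, where $\mathbf h\in\{0,\pm1\}^d$ is supported in $\{1,\dots,s\}$ and has between $2$ and $2k$ nonzero entries.

(b) Every rule of type (L) has a resonance $\chi_{\mathbf h}$ with $\max_l|h_l|\le n^{1/d}$.

*Proof.* In case (L) the subgroup has at most $n$ characters. Among more than $n$ integer vectors, two therefore induce the same character, and their difference gives a resonance. For (a), use the indicator vectors of the $k$-subsets of $\{1,\dots,s\}$. For (b), use $\{0,\dots,\lfloor n^{1/d}\rfloor\}^d$.

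In case (D), the first digit of each coordinate before randomization is a linear form on $\mathbb F_2^{\log_2n}$. There are $n$ such forms, so two $k$-subsets have the same sum of forms. Let $\mathbf h$ be the difference of their indicator vectors. The sum of the first digits over its support is the same modulo 2 at all points, also after randomization. ∎

## ANOVA decomposition and effective dimension

Let $\sigma_u^2(f)$ be the variances of the ANOVA terms of $z\mapsto f(Az)$, and let $\sigma^2(f)$ be their sum. The effective dimension $d_S(\varepsilon)$ is the least $s$ with $\sum_{|u|\le s}\sigma_u^2(f)\ge(1-\varepsilon)\sigma^2(f)$.

**Proposition 2:** Under PCA, $\lambda_{s+1}\le\varepsilon\lambda_1$ implies
$$\sum_{u\subseteq\{1,\dots,s\}}\sigma_u^2(f_x)\ge(1-\varepsilon)\sigma^2(f_x)\qquad\text{for all }x\in X.$$
In particular, $\lambda_l=l^{-2\alpha}$ gives $d_S(\varepsilon)\le\varepsilon^{-1/(2\alpha)}$ for all $d$ and $x$.

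*Proof.* Since $\sigma(p_{a,\tau})\le\sqrt{\lambda_1}$ and $\sigma(2\ell)=2\sqrt{\lambda_1}$, we have $\sigma^2(f_x)\ge\lambda_1$. Setting $z_l=0$ for $l>s$ changes $f_x$ by at most $\sqrt{\lambda_{s+1}}$ in $L_2$. The ANOVA terms with $u\subseteq\{1,\dots,s\}$ sum to the best approximation by a function of $z_1,\dots,z_s$. Hence the other terms have total variance at most $\lambda_{s+1}$. ∎

For instance, $\alpha=4$ gives $d_S(0.01)=1$.

## Convergence of optimal values

All statements in this section refer to the example.

**Theorem 1:** Let $\lambda_l=l^{-2\alpha}$ with $\alpha>\frac12$, let $A$ be the PCA factorization, and let $\mu\le d^{-\alpha-4}$. There are $c,C,n_0>0$, depending only on $\alpha$, with the following properties.

(a) MC satisfies $\mathrm{RMSE}\le Cn^{-1/2}$ for all $n$ and $d$.

(b) If $n\ge n_0$ and $d\ge\exp\sqrt{\log n}$, every $n$-point rule of type (L) or (D) satisfies
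$$v-\mathbb Ev_n\ge\exp\big(-(\alpha+3)\sqrt{\log n}\big).$$
For $d=\lceil\exp\sqrt{\log n}\rceil$ this holds with every factorization $A$.

(c) For all $n$ and $d$ there is a randomly shifted rank-1 lattice rule with
$$\mathrm{RMSE}\le C\exp\big(-c\sqrt{\log n}\big).$$

By Proposition 1, the menu can be chosen so that (B1)–(B7) all hold. Part (b) follows from an explicit bound for arbitrary eigenvalues.

**Theorem 2:** Let $s\le d$ and $\binom sk>n$. Put $\kappa=0.925$ for type (L), $\kappa=\frac12$ for type (D), and
$$\beta=\frac{\kappa^{2k}}{2\pi k},\qquad T=\sqrt{2\log(1/\beta)}.$$
Let $\sigma=\sqrt{\lambda_s}$ for PCA, and $\sigma=\sqrt{\lambda_d}$ for an arbitrary factorization. Then every $n$-point rule of the given type satisfies
$$v-\mathbb Ev_n\ge\frac{\beta\min\{\sigma,1/T\}}{8(T+1)}-2\mu.\tag{3}$$
For both types there is an absolute constant $c>0$ with
$$v-\mathbb Ev_n\ge c\,\sigma\,4^{-k}k^{-2}-2\mu.\tag{4}$$

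**Corollary:** Let $\mathcal M=\mathcal O$, and let the eigenvalues in dimension $d$ be the first $d$ terms of a fixed sequence $1\ge\lambda_1\ge\lambda_2\ge\dots>0$. Suppose there are $C,\gamma>0$ such that, for all $d$ and $N$, some factorization and some rule of type (L) or (D) with at most $N$ points have bias at most $CN^{-\gamma}$. Then $\lambda_l$ decays exponentially in $l$.

For lattice rules there is also an obstruction in fixed dimension, whatever the eigenvalues are.

**Theorem 3:** Let $\mathcal M=\mathcal O$. There is $c(d)>0$ such that every factorization and every rule of type (L) with $n\ge2$ points satisfy
$$v-\mathbb Ev_n\ge c(d)\sqrt{\lambda_d}\ \frac{n^{-\frac13-\frac2d}}{\log n}.$$
For $d\ge13$ this is slower than the MC rate $n^{-1/2}$.

For the full menu $\mathcal M=\mathcal O$, the condition in (B7) holds for almost every option, but not for every option.

*Proof of Theorem 1(a).* Let $\epsilon_j$ be independent random signs. We use the contraction inequality
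$$\mathbb E\sup_t\sum_j\epsilon_j\varphi(t_j)\le\mathbb E\sup_t\sum_j\epsilon_jt_j,$$
valid for 1-Lipschitz $\varphi$ and suprema over a bounded subset of $\mathbb R^n$ (Ledoux-Talagrand 91, proof of Theorem 4.12). Together with symmetrization it gives
$$\mathbb ES_n\le\frac2n\,\mathbb E\max_{\mathcal O}\sum_j\epsilon_j(\langle a,\xi^j\rangle-\tau)\le\frac{2(\sqrt{\operatorname{tr}\Sigma}+1)}{\sqrt n}.$$
The value $v_n$ is $3/n$-Lipschitz in each $\xi^j$, so the Efron-Stein inequality yields $\operatorname{Var}v_n\le9\operatorname{tr}\Sigma/n$. Thus, for every $\Sigma$ and every menu,
$$\mathrm{RMSE}\le(2+5\sqrt{\operatorname{tr}\Sigma})\,n^{-1/2}.\tag{5}$$
For $\alpha>\frac12$ the trace is bounded in $d$. ∎

## RQMC error analysis: lower bounds

We first show that resonances remain correlated with plane waves after the normal transformation. For a standard normal variable $Z$ put
$$I(\omega,h)=\mathbb E\exp\big(i\omega Z-2\pi ih(\phi(Z)-\tfrac12)\big).$$
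By symmetry, $I$ is real and $I(-\omega,-h)=I(\omega,h)$.

**Lemma 2:**

(a) $I(\sqrt\pi,1)>0.925$.

(b) $|\mathbb E[e^{\pm i\sqrt\pi Z}\operatorname{sign}Z]|>\frac12$.

(c) There is $c_0\in(0,1]$ with $I(\sqrt{2\pi}\,h,h)\ge c_0\max\{1,|h|\}^{-1/3}$ for all $h\in\mathbb Z$.

*Proof.* (a) We have $\mathbb E[Z\phi(Z)]=\mathbb E\rho(Z)=1/(2\sqrt\pi)$ and $\operatorname{Var}\phi(Z)=\frac1{12}$. The phase therefore has second moment $\pi-2\pi+\pi^2/3$. From $\cos t\ge1-t^2/2$ we obtain
$$I(\sqrt\pi,1)\ge1-\pi(\pi-3)/6>0.925.$$

(b) Integration by parts shows that $y(\omega)=\mathbb E\sin(\omega|Z|)$ solves $y'=\sqrt{2/\pi}-\omega y$ with $y(0)=0$. Hence
$$y(\sqrt\pi)=\sqrt{2/\pi}\,e^{-\pi/2}\int_0^{\sqrt\pi}e^{t^2/2}dt\ge\sqrt2\,e^{-\pi/2}\Big(1+\frac\pi6+\frac{\pi^2}{40}\Big)>0.52.$$

(c) The case $h=0$ is trivial. Otherwise the quantity equals $\mathbb E\cos(\nu\vartheta(Z))$, where
$$\nu=2\pi|h|,\qquad\vartheta(z)=\rho(0)z-\phi(z)+\tfrac12.$$
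The function $\vartheta$ is an odd increasing bijection of $\mathbb R$, with $\vartheta'(z)=\rho(0)-\rho(z)$ and $\vartheta(z)\sim\rho(0)z^3/6$ at zero. At $w=\vartheta(z)>0$, the density of $\vartheta(Z)$ is $G(w)=(e^{z^2/2}-1)^{-1}$, and
$$H(w):=-G'(w)=\frac{z}{4\sinh^2(z^2/4)\,\vartheta'(z)}.$$
On $(0,\infty)$ the function $z/\sinh^2(z^2/4)$ decreases and $\vartheta'$ increases. So $H$ is strictly decreasing. Moreover, $H(w)\sim c'w^{-5/3}$ at zero for some $c'>0$.

Integrate by parts and keep only the first full period of the sine, since every full period contributes positively. This gives
$$I(\sqrt{2\pi}h,h)=\frac2\nu\int_0^\infty H(w)\sin(\nu w)\,dw\ge\frac2{\nu^2}\int_0^\pi\Big(H\big(\tfrac t\nu\big)-H\big(\tfrac{t+\pi}\nu\big)\Big)\sin t\,dt>0.$$
By Fatou's lemma, $\nu^{1/3}$ times the right-hand side has a positive lower limit as $\nu\to\infty$. ∎

The next lemma turns such a correlation into a bias of the optimal value.

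**Lemma 3:** Let $\chi$ be a resonance of a rule of type (L) or (D). Let $\eta$ be uniform on $[0,1)^d$ and $z=\phi^{-1}(\eta)$. Suppose that $\omega\in\mathbb R^d$, $\sigma>0$ and $\beta\in(0,\frac12]$ satisfy
$$\|\omega\|\ge1,\qquad\sigma\|A^{-\top}\omega\|\le\|\omega\|,\qquad\big|\mathbb E\big[e^{i\langle\omega,z\rangle}\overline{\chi(\eta)}\big]\big|\ge\beta\|\omega\|^2.$$
Then (3) holds with $T=\sqrt{2\log(1/\beta)}$.

*Proof.* Put $\nu=\|\omega\|$, $Y=\langle\omega,z\rangle/\nu$, and
$$\Gamma=\max_{\pm,\ 0\le t\le T}\big|\mathbb E[(\pm Y-t)^+\bar\chi]\big|.$$
Taylor's formula reads
$$e^{i\nu y}=1+i\nu\big(y^+-(-y)^+\big)-\nu^2\int_0^\infty\big((y-t)^+e^{i\nu t}+(-y-t)^+e^{-i\nu t}\big)dt.$$
Since $Y$ is standard normal,
$$2\int_T^\infty\mathbb E(Y-t)^+dt=\int_0^\infty y^2\rho(y+T)\,dy\le\tfrac12e^{-T^2/2}=\tfrac\beta2.$$
Insert $y=Y$ in Taylor's formula, multiply by $\bar\chi$ and take expectations. We get $\beta\nu^2\le2\nu\Gamma+\nu^2(2T\Gamma+\beta/2)$, and hence
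$$\Gamma\ge\frac{\beta}{4(T+1)}.$$

Let $\sigma'=\min\{\sigma,1/T\}$. The function $\sigma'(\pm Y-t)^+$ is the payoff of the option $(\pm\sigma'A^{-\top}\omega/\nu,\ \sigma't)\in\mathcal O$. Passing to a nearest option in $\mathcal M$ changes the payoff by at most $\mu$ in $L_1$. The menu therefore contains a payoff $p$ with
$$|\mathbb E[p(Az)\bar\chi]|\ge\sigma'\Gamma-\mu.$$
Each $\eta^j$ is uniform, $\chi(\eta^j)=\chi(\eta^1)$, and $\int\chi=0$. Consequently
$$\mathbb E\big[e_n(p)\overline{\chi(\eta^1)}\big]=\mathbb E[p(Az)\bar\chi].\tag{6}$$
Since $\mathbb Ee_n(p)=0$, it follows that $\mathbb Ee_n(p)^+=\frac12\mathbb E|e_n(p)|\ge\frac12(\sigma'\Gamma-\mu)$.

The menu also contains an option within distance $\mu$ of $(0,0)$. Its payoff is nonnegative with mean at most $\mu$, so $S_n\ge-\mu$. Thus $S_n\ge e_n(p)^+-\mu$, and (2) completes the proof. ∎

*Proof of Theorem 2.* Take $\mathbf h$ from Lemma 1(a) and put $\omega=\sqrt\pi\,\mathbf h$, so that $1\le\|\omega\|^2\le2\pi k$. The correlation in Lemma 3 is a product of at most $2k$ nontrivial factors. By Lemma 2(a),(b), its modulus is at least $\kappa^{2k}\ge\beta\|\omega\|^2$.

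The singular values of $A$ are the $\sqrt{\lambda_l}$, so $\|A^{-\top}\omega\|\le\|\omega\|/\sqrt{\lambda_d}$. Under PCA we may replace $\lambda_d$ by $\lambda_s$, because $\omega$ is supported in $\{1,\dots,s\}$. Lemma 3 gives (3).

The argument works with $\kappa=\frac12$ for both types. Then $1\le T^2=O(k)$ and $\min\{\sigma,1/T\}\ge\sigma/T$, which gives (4). ∎

*Proof of Theorem 1(b).* Put $L=\sqrt{\log n}$, $s=\lceil e^L\rceil\le d$ and $k=\lceil2L\rceil$. For large $n$ we have $k<\sqrt s$, so
$$\binom sk\ge(s/k)^k>s^{k/2}\ge n.$$
By (4), the bias is at least
$$c\,(2e^L)^{-\alpha}\,4^{-2L-1}(2L+1)^{-2}-2e^{-(\alpha+4)L}.$$
Since $\log16<3$, this exceeds $e^{-(\alpha+3)L}$ for large $L$. If $d=s$, Theorem 2 gives the same value of $\sigma$ for every factorization. ∎

*Proof of the Corollary.* Fix an integer $Q\ge2$ with $Q^\gamma\ge32$. Apply (4) with $s=d=Qk$ and $N=Q^k-1$, noting that $\binom{Qk}k\ge Q^k$. This gives
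$$\sqrt{\lambda_{Qk}}\le c^{-1}C\,2^\gamma k^28^{-k}\qquad(k\ge1).$$
The claim follows because the sequence is nonincreasing. ∎

*Proof of Theorem 3.* Take $\mathbf h$ from Lemma 1(b) and $\omega=\sqrt{2\pi}\,\mathbf h$. By Lemma 2(c), the correlation is at least $c_0^dn^{-1/3}$, while $\|\omega\|^2\le2\pi d\,n^{2/d}$. Apply Lemma 3 with
$$\sigma=\sqrt{\lambda_d},\qquad\beta=\frac{c_0^d}{2\pi d}\,n^{-1/3-2/d}.$$
Here $T(T+1)$ is at most a $d$-dependent multiple of $\log n$. The MC rate follows from (5). ∎

## Randomly shifted lattice rules attaining the order

We first construct a subtorus of logarithmic dimension on which all linear combinations of the transformed coordinates are nearly normal. Then we discretize it by a rank-1 lattice. Let $\psi(t)=\phi^{-1}(\{t\})$ on $\mathbb T$, with $\psi(0)=0$.

The following is a variant of Lemma 4.1 in Gopalan-Kane-Meka 15. We include a proof of the form needed here.

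**Lemma 4:** Let $r$ be even, and let $Y_1,\dots,Y_s$ be random variables of modulus one, any $r$ or fewer of which are independent. Put $\mathcal V=\sum_l(1-|\mathbb EY_l|^2)$. Then, with $C_0=10e^{4\pi}$,
$$\Big|\mathbb E\prod_lY_l-\prod_l\mathbb EY_l\Big|\le2^{1-r}e^{C_0\mathcal V}.$$

*Proof.* After multiplying by constants of modulus one, we may assume $\mathbb EY_l\ge0$. Write $Y_l=e^{i\Theta_l}$ with $|\Theta_l|\le\pi$. The inequality $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ gives $\mathbb E\Theta_l^2\le5(1-|\mathbb EY_l|^2)$.

Let $S=\sum_l(\Theta_l-\mathbb E\Theta_l)$, and let $S'$ be the corresponding sum of fully independent copies. Their moments agree up to order $r$. By Taylor's formula,
$$|\mathbb Ee^{iS}-\mathbb Ee^{iS'}|\le\frac{2\,\mathbb E(S')^r}{r!}\le2^{1-r}\,\mathbb E\cosh(2S').$$
Finally, $\mathbb Ee^{\pm2(\Theta_l-\mathbb E\Theta_l)}\le1+2e^{4\pi}\mathbb E\Theta_l^2$, so $\mathbb E\cosh(2S')\le e^{C_0\mathcal V}$. ∎

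**Lemma 5:** Let $m\ge1$, $r\ge4m$ and $s\le2^{m-1}$. There are vectors $b_1,\dots,b_s\in\{0,\dots,2^{m+2}\}^r$ such that

(i) any $r$ or fewer of them are linearly independent over $\mathbb Q$;

(ii) any $2m$ of them include $m$ that are linearly independent modulo 2.

*Proof.* Choose the residues modulo 2 independently and uniformly. If (ii) fails for a set of $2m$ vectors, then $m$ of them lie in the span of the other $m$. The total failure probability is at most
$$s^{2m}\,2^{2m}\,2^{(m-r)m}\le2^{-m^2}<1.$$
Fix residues satisfying (ii), and take a prime $P$ with $2^m<P<2^{m+1}$. By the Chinese remainder theorem we can also impose $b_l\equiv(1,l,\dots,l^{r-1})\pmod P$, with entries in $[0,2P)$. Vandermonde determinants give (i). ∎

**Proposition 3:** There is an absolute even integer $K\ge4$ with the following property. Let $r=Km$, take $b_1,\dots,b_s$ from Lemma 5, and let $\theta$ be uniform on $\mathbb T^r$. For every fixed $\Delta\in\mathbb T^s$, the variables $Z_l=\psi(\langle b_l,\theta\rangle+\Delta_l)$ satisfy
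$$\sup_{\omega\in\mathbb R^s}\Big|\mathbb E\exp\Big(i\sum_l\omega_lZ_l\Big)-e^{-\|\omega\|^2/2}\Big|\le3e^{-m/64}.$$

*Proof.* By (i) and orthogonality of characters, any $r$ or fewer of the variables $U_l=\langle b_l,\theta\rangle+\Delta_l$ are independent and uniform on $\mathbb T$. Fix $\omega$ and put
$$F_l(t)=e^{i\omega_l\psi(t)},\qquad F(\theta)=\prod_lF_l(U_l),\qquad D_l(w)=1-\Big|\int_{\mathbb T}F_l(t+w)\overline{F_l(t)}\,dt\Big|^2.$$

**Step 1: A half shift detects the variance.** Let $U$ be uniform and $Y_*=\psi(U+\frac12)-\psi(U)$. As a function of $U$, this is analytic and nonconstant on both $(0,\frac12)$ and $(\frac12,1)$. Hence $Y_*$ has a density, and $0<\operatorname{Var}Y_*\le4$.

The function $1-|\mathbb Ee^{i\nu Y_*}|^2$ is therefore continuous, positive for $\nu\ne0$, and tends to 1 at infinity. It is asymptotic to $\nu^2\operatorname{Var}Y_*$ at zero and never exceeds this quantity. So there is an absolute $c_1\in(0,1]$ with
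$$c_1(1-e^{-\omega_l^2})\le D_l(\tfrac12)\le4\omega_l^2.\tag{7}$$
Choose $K$ with $2^{-K}e^{2C_0/c_1}\le e^{-1}$. The error in Lemma 4 is then at most $2e^{-m}$ whenever $\mathcal V\le2m/c_1$.

If $\sum_lD_l(\frac12)<2m$, then by (7) this applies to $Y_l=F_l(U_l)$ and proves the claim. From now on assume $\sum_lD_l(\frac12)\ge2m$. Then (7) gives $e^{-\|\omega\|^2/2}\le e^{-m/4}$, and it suffices to show $|\int F|\le2e^{-m/64}$.

**Step 2: A pseudometric.** Define
$$N(w)=\Big(\sum_lD_l(\langle b_l,w\rangle)\Big)^{1/2},\qquad w\in\mathbb T^r.$$
The number $\sqrt{2D_l(t-t')}$ is the Hilbert-Schmidt distance between the orthogonal projections onto $F_l(\cdot+t)$ and $F_l(\cdot+t')$ in $L_2(\mathbb T)$. Thus $N$ is continuous, $N(0)=0$, and $N(w\pm w')\le N(w)+N(w')$. Put
$$\mathcal B_1=\{N\le\tfrac14\sqrt m\},\qquad\mathcal B_2=\{N\le\tfrac12\sqrt m\}.$$
Both sets have positive Haar measure, and $\mathcal B_1\pm\mathcal B_1\subseteq\mathcal B_2$.

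**Step 3: Volume growth.** Let $\zeta$ be uniform on the subgroup $\{0,\frac12\}^r$. Then
$$N(\zeta)^2=\sum_lD_l(\tfrac12)\,\epsilon_l,\qquad\epsilon_l=\langle b_l,2\zeta\rangle\bmod2\in\{0,1\}.$$
Decrease the weights $D_l(\frac12)\in[0,1]$ until their sum is $2m$. The resulting vector is a convex combination of indicator vectors of $2m$-subsets. By (ii), each such subset contains $m$ indices for which the $\epsilon_l$ are independent fair bits. Convexity of the exponential gives
$$\mathbb Ee^{-N(\zeta)^2}\le\Big(\frac{1+e^{-1}}2\Big)^m\le e^{-3m/8}.$$
By Markov's inequality, $\mathbb P(\zeta\in\mathcal B_2)\le e^{-m/8}$.

Suppose that $w+\zeta_0\in\mathcal B_1$ for some $\zeta_0\in\{0,\frac12\}^r$. Then $2w\in\mathcal B_2$, and $w+\zeta\in\mathcal B_1$ implies $\zeta-\zeta_0\in\mathcal B_2$. Therefore, for every $w\in\mathbb T^r$,
$$\mathbb P(w+\zeta\in\mathcal B_1)\le e^{-m/8}\,\mathbf 1_{\mathcal B_2}(2w).$$
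Doubling preserves Haar measure, so integration over $w$ yields
$$|\mathcal B_1|\le e^{-m/8}|\mathcal B_2|.\tag{8}$$

**Step 4: Differencing.** Let $w',w''$ be independent and uniform on $\mathcal B_2$, and put $w=w'-w''$. Translation invariance and the Cauchy-Schwarz inequality give
$$\Big|\int F\Big|^2\le\int\big|\mathbb E_{w'}F(\theta+w')\big|^2d\theta\le\mathbb E_w\Big|\int F(\theta+w)\overline{F(\theta)}\,d\theta\Big|.$$
For fixed $w$, apply Lemma 4 to $Y_l=F_l(U_l+\langle b_l,w\rangle)\overline{F_l(U_l)}$. Here $\mathcal V=N(w)^2\le m$ and $\prod_l|\mathbb EY_l|\le e^{-N(w)^2/2}$. So the inner integral has modulus at most $e^{-N(w)^2/2}+2e^{-m}$.

By (8), $\mathbb P(w\in\mathcal B_1)\le e^{-m/8}$. Outside this event $N(w)^2>m/16$. Hence
$$\Big|\int F\Big|^2\le e^{-m/8}+e^{-m/32}+2e^{-m}\le4e^{-m/32}.\qquad∎$$

*Proof of Theorem 1(c).* The RMSE of any rule is bounded in terms of $\operatorname{tr}\Sigma$, so we may assume $n\ge2^{3K}$. Put
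$$m=\Big\lfloor\sqrt{\tfrac{\log_2n}{3K}}\Big\rfloor,\qquad r=Km,\qquad s=\min\{d,2^{m-1}\},\qquad M=2^{3m}.$$
Then $M^r\le n$. With $b_l$ from Lemma 5, set
$$g_l=\sum_{k=1}^rb_{lk}M^{k-1}\qquad(l\le s),$$
and choose the other components of $\mathbf g$ arbitrarily.

Let $R=\max_{\mathcal O}|e_n(p_{a,\tau})|$. Since $\ell=p_{u_1,0}-p_{-u_1,0}$, we have $|v_n-v|\le5R$. It remains to estimate $R$.

**Step 1: Payoffs on the subtorus.** Fix $\Delta$. With $Z_l$ from Proposition 3 and $z$ standard normal, put
$$\tilde\xi=\sum_{l\le s}\sqrt{\lambda_l}Z_lu_l,\qquad\xi'=\sum_{l\le s}\sqrt{\lambda_l}z_lu_l.$$
The $Z_l$ are pairwise independent and standard normal. For $\|a\|\le1$, both $\langle a,\tilde\xi\rangle$ and $\langle a,\xi'\rangle$ are thus centered with variance at most 1. Their characteristic functions at $\nu$ differ by at most $\min\{\nu^2,3e^{-m/64}\}$. The identity
$$y^+=\frac y2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\nu y}{\nu^2}\,d\nu$$
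now gives, for all $(a,\tau)\in\mathcal O$,
$$|\mathbb Ep_{a,\tau}(\tilde\xi)-\mathbb Ep_{a,\tau}(\xi')|\le2e^{-m/128}.$$

**Step 2: Coupling with the lattice.** Let $t$ be uniform on $[0,1)$, with base-$M$ digits $t_1,t_2,\dots$. Put $J=\lfloor nt\rfloor$ and $\theta_k=(t_k+\omega_k')/M$ for $k\le r$, where the $\omega'_k$ are further independent uniform variables on $[0,1)$. Take all these variables independent of $\Delta$.

Then $J$ is uniform on $\{0,\dots,n-1\}$ and $\theta$ is uniform on $\mathbb T^r$. On $\mathbb T$, both $\theta_k$ and $M^{k-1}J/n$ lie within $1/M$ of $M^{k-1}t$. For $l\le s$, the distance between $Jg_l/n$ and $\langle b_l,\theta\rangle$ is therefore at most
$$\delta_m=r\,2^{m+2}\cdot\frac2M=8Km\,4^{-m}.$$

For $0\le w\le\frac12$, the function $\psi(\cdot+w)-\psi$ has mean zero and is negative only on $(1-w,1)$. Its $L_1$ norm equals $4\int_{1-w}^1\psi\le4\sqrt w$, and its $L_4$ norm is at most 4. By Hölder's inequality, its $L_2$ norm is at most $4w^{1/6}$. Averaging also over $\Delta$, we obtain
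$$\mathbb E\|\xi^{J+1}-\tilde\xi\|^2\le16\,\delta_m^{1/3}\operatorname{tr}\Sigma+\sum_{s<l\le d}\lambda_l.$$

**Step 3: Conclusion.** All payoffs are 1-Lipschitz. For fixed $\Delta$,
$$R\le\mathbb E_{J,\theta}\|\xi^{J+1}-\tilde\xi\|+2e^{-m/128}+\mathbb E\|\xi-\xi'\|.$$
Hence
$$(\mathbb ER^2)^{1/2}\le4\delta_m^{1/6}\sqrt{\operatorname{tr}\Sigma}+2e^{-m/128}+2\Big(\sum_{s<l\le d}\lambda_l\Big)^{1/2}.$$
The last sum is at most $2^{(m-1)(1-2\alpha)}/(2\alpha-1)$. All three terms decay exponentially in $m$, uniformly in $d$, and $m$ is of order $\sqrt{\log n}$. ∎

## Remarks and a numerical illustration

**The remainder in (1).** The resonance from Lemma 1(a) has at least two centered factors, so it is orthogonal to $\ell$. By (6), the lower bounds of Theorems 1(b) and 2 therefore also hold for $\mathbb E|e_n(f_x)|$ at one nonrandom $x\in X$, which depends on the rule. Thus $O(\sqrt\varepsilon)$ in (1) cannot be replaced by $Cn^{-\gamma}$ for any $\gamma>0$ if the constants are to be independent of $x$ and $d$.

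**Random generators.** The bias bounds hold for every generating vector and all generating matrices. By conditioning, they remain valid if these are drawn at random, independently of the shift or scrambling.

**Unique solutions.** In the example every fairly priced option is optimal, but this is not essential. Take $\mathcal M=\mathcal O$ and require
$$\mathbb Ep_{a,\tau}+\|a\|^2+\tau^2\le x_0\le4.$$
Then $x=0$ is the only solution. Scaling options by $t\in[0,1]$ shows that the new bias is at least $t\,\mathbb ES_n-2t^2$. A lower bound $b\le1$ for the original bias thus becomes $b^2/8$. The proofs of the upper bounds still apply, so only the constants in Theorem 1 change.

**Sample sizes.** Let $d=200$, $\Sigma=I/200$ and $\mathcal M=\mathcal O$. We evaluate (3) with $s=200$ and $k=17$, using $\binom{200}{17}>10^{24}$. Every randomly shifted lattice rule with at most $10^{24}$ points then has bias above $10^{-6}$. By (5), MC has RMSE below $10^{-6}$ with $5\cdot10^{13}$ points. Such sizes are far beyond the $n\le512$ used by Leövey and Römisch, and our results do not contradict their experiments.

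## Conclusions

- Normal data, PCA, bounded effective dimension and (B1)–(B7) do not ensure any dimension-independent algebraic rate for optimal values, either for randomly shifted lattice rules or for scrambled Sobol' points.
- In the example with eigenvalues $l^{-2\alpha}$, $\alpha>\frac12$, the best lattice rules have the order $\exp(-\Theta(\sqrt{\log n}))$ in the worst dimension. With the full menu, an algebraic rate requires exponential eigenvalue decay, and lattice rules miss the MC rate in every fixed dimension $d\ge13$.
- The upper bound uses specially chosen generating vectors. We have not proved it for component-by-component rules or for Sobol' points. Whether exponential decay suffices for an algebraic rate, and the exact exponent in Theorem 3, are left open.
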